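# Multistage Stochastic Programs with Totally Unimodular Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage stochastic integer programs in which each single scenario has a totally unimodular constraint matrix, and classify them by the number of state variables. With one, the extensive form is totally unimodular. With two, finite-horizon feasibility is polynomial, but optimization is NP-hard. With three, feasibility is NP-complete on explicit scenario trees and undecidable over an infinite horizon with Markov data.

We deduce a dichotomy for single-item supply networks without lead times, in which every location can hold stock and both demands and bounds are random. Serial networks have a totally unimodular formulation on every tree, and their feasibility is polynomial even over an infinite horizon. For every other fixed network, feasibility is NP-complete on explicit trees. It is undecidable over an infinite horizon when backlogs and unlimited two-way shipments are allowed.

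*Keywords:* Stochastic integer programming; Total unimodularity; Multistage optimization; Computational complexity

## 1. Introduction

We study multistage stochastic integer programs whose constraint matrix is totally unimodular (TU) along each scenario. Such programs arise whenever uncertainty is added to a dynamic network flow model. With perfect foresight they are linear programs. We ask how much of this tractability survives when decisions cannot anticipate the future.

Kong et al. [12] and Sun et al. [19] gave sufficient conditions for the whole extensive form to be TU, for two stages and for many stages, respectively. Each application in [19] passes one quantity from a period to the next, such as a stock or a workforce level. These papers leave open what happens with several such quantities, and whether a model that loses total unimodularity becomes hard or only needs another algorithm.

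Section 3 gives the following classification. The data are either an explicit scenario tree or a finite Markov graph that generates one. A graph with cycles generates an infinite horizon.

| State variables | Optimization, explicit tree | Feasibility, explicit tree | Feasibility, acyclic graph | Feasibility, any graph |
|---|---|---|---|---|
| 1 | polynomial (TU) | polynomial | polynomial | decidable |
| 2 | NP-hard | polynomial | polynomial | decidable |
| 3 or more | NP-hard | NP-complete | PSPACE-hard | undecidable |

The positive results for two state variables rest on a structure theorem: the integer cost-to-go functions are integrally convex whenever they avoid the value $-\infty$, although the extensive form need not be TU. The last row already holds for one warehouse that serves two retailers.

Section 4 shows that total unimodularity is the exact boundary of tractability for single-item supply networks with random demands and bounds. A network is either a union of serial lines, and then has a TU formulation on every tree, or it has all the hardness in the last row. The finite-horizon hardness holds with finite capacities, written in binary, and nonnegative stocks. The undecidability uses backlogs and unlimited two-way shipments.

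To our knowledge, earlier hardness results depend on features absent from our network results. Two-stage stochastic matching is NP-hard, but its first stage grows with the input [11]. Integer programs of bounded treewidth with small coefficients are NP-hard [4], but no TU assumption is made there. Single-item inventory control with independent demands is #P-hard because expectations are hard to compute [7], whereas probabilities play no role in feasibility. Two-dimensional robot games are undecidable [16], but their sets of moves are nonconvex.

On the positive side, multistage integer programs are polynomial when the node size, the coefficients and the number of stages are all bounded [3]. Our results show that the bound on the number of stages cannot be dropped even for one fixed network, unless P = NP. Borrowed techniques are credited where they are used.

## 2. Preliminaries

We follow the notation of [19]. A scenario tree has node set $\mathcal N$ and root $1$. Node $k$ has parent $\alpha(k)$, children $\Phi(k)$ and probability $p_k>0$. The extensive form is

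$$
\begin{aligned}
\min\ & \sum_{k\in\mathcal N}p_kc_k^\top x_k\\
\text{s.t. }& W^1x_1\ge h^1,\\
& T^kx_{\alpha(k)}+W^kx_k\ge h^k,\qquad k\ne1,\\
& x_k\text{ integral},\qquad k\in\mathcal N .
\end{aligned}\tag{1}
$$

The right-hand sides are integral, and sign restrictions are included among the rows. Adding bounds on variables, or writing an equation as two inequalities, preserves total unimodularity. Let $P_k$ be the submatrix formed by the rows and columns of the nodes on the path from the root to $k$.

**Definition 1.** Program (1) is *scenario-wise TU* if every $P_k$ is TU. It has *$d$ state variables* if every $T^k$ vanishes outside its first $d$ columns. The first $d$ entries $s_k$ of $x_k$ are the *state* of node $k$.

We delete the other columns of $T^k$ and write $T^ks_{\alpha(k)}$. On a finite tree, the cost-to-go functions on $\mathbb Z^d$ are

$$
Q_k=\sum_{j\in\Phi(k)}V_j,\qquad
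V_j(s)=\inf\{p_jc_j^\top x_j+Q_j(s_j):T^js+W^jx_j\ge h^j,\ x_j\text{ integral}\}.
$$

A *Markov graph* is a finite digraph with data $(T^v,W^v,h^v)$ at each vertex $v$. Its root has no entering arc, and every vertex is reachable from the root. Its scenario tree has one node for each walk from the root. If the graph has a cycle, the tree is infinite, and we ask only whether the constraints of (1) are feasible.

Let $F_v$ be the set of incoming states from which the subtree at $v$ is feasible. Then

$$
F_v=\Big\{s\in\mathbb Z^d:\ T^vs+W^vx_v\ge h^v\text{ for some integral }x_v\text{ with }s_v\in\bigcap_{w\in\Phi(v)}F_w\Big\}.\tag{2}
$$

Call a family of sets *invariant* if it satisfies (2) with $\subseteq$ in place of equality. An invariant family lets us choose feasible decisions from the top down. Hence $(F_v)$ is the largest invariant family.

We use three known results.

**Theorem 1** (Ghouila-Houri [6]). *A matrix is TU if and only if the columns in every column subset can be given signs so that their signed sum has entries in $\{0,\pm1\}$.*

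A *circuit* of a TU matrix $B$ is a nonzero $\{0,\pm1\}$ vector $g$ such that $(g,Bg)$ has minimal support among the nonzero vectors $(z,Bz)$.

**Theorem 2** (Tutte [22]). *If $B$ is TU, every integral vector $z$ is a sum of circuits $g$ of $B$ such that each nonzero entry of $(g,Bg)$ has the sign of the corresponding entry of $(z,Bz)$.*

A function $f:\mathbb Z^d\to\mathbb R\cup\{+\infty\}$ is *integrally convex* if its convex envelopes over the individual unit cubes together form a convex function. An *octagon* is a subset of $\mathbb Z^2$, possibly empty or unbounded, defined by inequalities with coefficients in $\{0,\pm1\}$.

**Theorem 3** (see Murota and Tamura [15, Sections 2 and 3]). *Suppose that for all $s,s'\in\mathbb Z^d$ there are $t,t'\in\mathbb Z^d$ with*
$$t+t'=s+s',\qquad \|t-t'\|_\infty\le1,\qquad f(t)+f(t')\le f(s)+f(s').$$
*Then $f$ is integrally convex. A subset of $\mathbb Z^2$ whose $\{0,+\infty\}$ indicator is integrally convex is an octagon.*

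## 3. Characterizations by the Number of State Variables

### 3.1. One State Variable

The first case is the usual 2-sum argument [17, Section 19.4]. It slightly extends Corollary 1 of [19].

**Proposition 1.** *A scenario-wise TU program with one state variable has a TU extensive form.*

*Proof.* Fix a column subset and sign it from the root down. At node $k$, apply Theorem 1 to the chosen columns of $[T^k\ W^k]$. At most one of them already has a sign, and we can match it by reversing all the new signs. ∎

### 3.2. Two State Variables

Write a state as $(a,b)$, and let $\mathcal O=\{a,\ b,\ a+b,\ a-b\}$, a set of four linear forms. Let $\{a,b\}\subseteq\mathcal R\subseteq\mathcal O$. For $u,\Delta\in\mathbb Z^2$, write $u\sqsubseteq_{\mathcal R}\Delta$ if $\rho(u)$ lies between $0$ and $\rho(\Delta)$ for all $\rho\in\mathcal R$.

For an integer $r\ge0$, let $[\Delta]_r$ be $\Delta$ with each entry truncated to $[-r,r]$. Both $[\Delta]_r$ and $\Delta-[\Delta]_r$ are $\sqsubseteq_{\mathcal O}\Delta$.

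**Definition 2.** A function $f:\mathbb Z^2\to\mathbb R\cup\{+\infty\}$ is *$\mathcal R$-convex* if

$$f(s+u)+f(s'-u)\le f(s)+f(s')\qquad\text{whenever }u\sqsubseteq_{\mathcal R}s'-s.\tag{3}$$

Inequalities of this kind are standard in discrete convex analysis; see in particular [20]. They are preserved by sums, and every $\mathcal R$-convex function is $\mathcal O$-convex.

**Lemma 1.** *If (3) holds for $u\in\{0,\pm1\}^2$, it holds for all $u$.*

*Proof.* Assume that $f(s)$ and $f(s')$ are finite. Put $m=\|u\|_\infty$, $t_i=s+[u]_i$, $g_i=t_i-t_{i-1}$ and $w=s'-s-u$. Each $\rho\in\mathcal R$ has weakly the same sign on $g_1,\dots,g_m,w$.

Applying (3) with step $g_i$ to $(t_{i-1},s')$, for increasing $i$, shows that every $f(t_i)$ is finite. Applying it to $(s,t_i+w)$, for decreasing $i$, shows that every $f(t_i+w)$ is finite. Finally, (3) gives
$$f(t_i)+f(t_{i-1}+w)\le f(t_{i-1})+f(t_i+w).$$
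Summing over $i$ proves the claim. ∎

**Lemma 2.** *Let $\Delta\in\mathbb Z^2$ be a sum of $\{0,\pm1\}$ vectors whose nonzero entries agree in sign with $\Delta$. Then every $u\sqsubseteq_{\mathcal O}\Delta$ is the sum of some of these vectors. If no summand has two nonzero entries, the same holds for every $u\sqsubseteq_{\{a,b\}}\Delta$.*

*Proof.* By symmetry assume $\Delta_1\ge\Delta_2\ge0$. Pair each summand $(0,1)$ with a summand $(1,0)$. This gives $\Delta_2$ groups with sum $(1,1)$ and $\Delta_1-\Delta_2$ groups with sum $(1,0)$. Every $u\sqsubseteq_{\mathcal O}\Delta$ is a sum of some groups. The second claim is immediate. ∎

The key point is that the constraints above a node restrict how the constraints below it can couple the two state variables. Let $\mathcal R_k$ consist of the forms $\rho\in\mathcal O$ for which $P_k$ remains TU when the single row $\rho(s_k)$ is appended. It always contains $a$ and $b$. By the *components* of a matrix we mean those of the bipartite graph of its nonzero entries.

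**Lemma 3.** *Let $P_k$ be TU and $\sigma\in\{1,-1\}$.*

*(i) Let $B$ be a matrix on the two state columns of $k$ and some new columns, such that $P_k$ with the rows of $B$ appended is TU. If $a+\sigma b\notin\mathcal R_k$, then no circuit of $B$ equals $\pm(1,-\sigma)$ on the state columns.*

*(ii) $\mathcal R_k=\mathcal O$ if and only if the two state columns lie in different components of $P_k$.*

*Proof.* Suppose that $a+\sigma b\notin\mathcal R_k$. Some square submatrix containing this row has determinant at least $2$ in absolute value. Let $J$ be its column set and $A$ its other rows. The cofactors along the new row form a $\{0,\pm1\}$ vector $g$ that spans $\ker A$. Expanding the determinant shows that $g$ equals $\pm(1,\sigma)$ on the state columns.

(i) Suppose that a circuit $g'$ of $B$, with support $J'$, equals $\pm(1,-\sigma)$ there. By minimality, $B$ has a submatrix $A'$ with columns $J'$ and $|J'|-1$ rows whose kernel is spanned by $g'$.

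Since $|J\cap J'|=2$, the rows of $A$ and $A'$ form a square matrix on $J\cup J'$. It is nonsingular, because $(1,\sigma)$ and $(1,-\sigma)$ are independent. It is singular modulo $2$, because $g$ and $g'$ agree modulo $2$ on $J\cap J'$. Its determinant is therefore even and nonzero, a contradiction.

(ii) As $g$ spans $\ker A$, its support lies in one component. So $\mathcal R_k\ne\mathcal O$ implies that the state columns share a component. Conversely, a shortest path between the state columns gives a bidiagonal submatrix with one more column than rows. Appending one of $a+b$ and $a-b$ produces determinant $\pm2$. ∎

**Theorem 4.** *Consider a scenario-wise TU program with two state variables. If the tree is finite and no $V_j$ takes the value $-\infty$, then all $V_j$ and $Q_k$ are integrally convex. On any tree, finite or infinite, every $F_j$ is an octagon.*

*Proof.* Let $j\in\Phi(k)$. We show that if $Q_j$ is $\mathcal R_j$-convex, then $V_j$ is $\mathcal R_k$-convex.

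Take integral solutions $z=(s,x)$ and $z'=(s',x')$ of the constraints of node $j$. Let $\Delta=s'-s$ be the difference of their incoming states, and $\bar\Delta$ the difference of their outgoing states. Let $g\in\{0,\pm1\}^2$ satisfy $g\sqsubseteq_{\mathcal R_k}\Delta$.

Let $B=[T^j\ W^j]$. If $\mathcal R_j\ne\mathcal O$, append to $B$ the rows $\rho(s_j)$ for $\rho\in\mathcal R_j$. At most one of these is not a unit row, so in either case $B$ satisfies the hypothesis of Lemma 3(i).

Decompose $z'-z$ into circuits of $B$ by Theorem 2. If $u$ is the sum of some of them, then $z+u$ and $z'-u$ satisfy the constraints of node $j$ and have the same total linear cost as $z$ and $z'$. By Lemma 1, it suffices to find such a $u$ with incoming part $g$ and outgoing part $\sqsubseteq_{\mathcal R_j}\bar\Delta$.

First, some $u$ has incoming part $g$. To see this, assume by symmetry that $\Delta\ge0$. If $a-b\in\mathcal R_k$, then $g\sqsubseteq_{\mathcal O}\Delta$. Otherwise, by Lemma 3(i), no circuit has incoming part $(1,1)$. Lemma 2 applies in both cases. If $\mathcal R_j\ne\mathcal O$, the appended rows give the required condition on the outgoing part.

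Now let $\mathcal R_j=\mathcal O$. By Lemma 3(ii), $P_j$ splits into two diagonal blocks, each containing one outgoing state column. Each circuit of $B$ lies in one block. There are two cases.

*Case 1: one block contains both incoming columns.* Choose $u$ inside that block with incoming part $g$. Let $r$ be the absolute value of its entry in that block's outgoing column. Add circuits of the other block until the outgoing part is $[\bar\Delta]_r$.

*Case 2: each block contains one incoming column.* Then $\mathcal R_k=\mathcal O$ by Lemma 3(ii). Consequently $g=[\Delta]_r$ or $g=\Delta-[\Delta]_r$ for some $r$. Indeed, if $\Delta_1\ge\Delta_2\ge0$, a nonzero $g$ is either $(1,1)=[\Delta]_1$ or $(1,0)=\Delta-[\Delta]_{\Delta_1-1}$.

Apply Lemma 2 in each block to its incoming and outgoing columns. This gives a sum of circuits with incoming part $[\Delta]_r$ and outgoing part $[\bar\Delta]_r$. Either this sum or the sum of the remaining circuits is the required $u$.

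By induction from the leaves, all $V_j$ and $Q_k$ are $\mathcal O$-convex. Rounding $(s'-s)/2$ toward zero gives a vector $u\sqsubseteq_{\mathcal O}s'-s$, so Theorem 3 yields integral convexity.

For the last claim, apply the same step to indicator functions. The largest invariant family is obtained by iterating (2) from $\mathbb Z^2$, transfinitely if necessary, with intersections at limit stages. Both operations preserve $\mathcal R_{\alpha(j)}$-convexity of the indicator at node $j$. Theorem 3 completes the proof. ∎

**Corollary 1.** *For scenario-wise TU programs with two state variables, feasibility is decidable on every Markov graph, and in polynomial time on acyclic ones.*

*Proof.* By Theorem 4, the program is feasible if and only if some invariant family of octagons admits a feasible root decision. An octagon is given by eight bounds. Once we choose which bounds are infinite, this condition is a sentence of Presburger arithmetic, so it is decidable.

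On an acyclic graph, compute the eight bounds of each $F_v$ backward by (2). Since $[T^v\ W^v]$ is TU, only the four incoming and outgoing state variables need integrality constraints. Lenstra's algorithm for a fixed number of integer variables [13] therefore applies.

It remains to bound the numbers. The projection of the constraints of $v$ onto the four state variables is described by sums of distinct constraints. Their coefficients are, up to sign, subdeterminants of $[T^v\ W^v]$. Each new bound is thus the value of a four-variable integer program with coefficients in $\{0,\pm1\}$. If finite, its absolute value is at most an absolute constant times one plus the largest absolute right-hand side [17, Chapter 17]. The encoding lengths therefore stay polynomial. ∎

Integral convexity does not make optimization easy. The next proof represents squares by repeated folding, as in [23], and encodes a graph by congruences, in the manner of [18]. It then cancels all the convexity by a telescoping sum.

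**Theorem 5.** *Optimizing a scenario-wise TU program with two state variables on an explicit tree is NP-hard, even if each node has only two variables and, apart from bounds, at most one equation.*

*Proof.* Every node $k$ has variables $a_k,b_k$. A non-root node has one equation $a_k=\rho(a_{\alpha(k)},b_{\alpha(k)})$ with $\rho\in\mathcal O$, and we say that it *receives* $\rho$. The variable $b_k$ occurs in no equation of $P_k$. By induction, the equations of each scenario have a forest as their bipartite graph, so the program is scenario-wise TU.

A leaf can impose bounds on any form in $\mathcal O$ of its parent's variables. Unused variables are fixed at zero. We specify the products $p_kc_k$ directly and ignore known additive constants.

*Step 1: convex functions.* For $m\ge1$ and $\sigma\in\{0,\pm1\}$, let
$$f_{m,\sigma}(w)=2w^2+\sigma\,\mathbf 1[m\text{ divides }w].$$
This function $f$ is even, and it is convex and increasing on $\mathbb Z_+$. We build a subtree with $O(m+i)$ nodes whose optimal cost on receiving $w$ is $f(w)$ for $0\le w\le m2^i$, and $+\infty$ otherwise.

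On $\{0,\dots,m\}$, the function $f$ is an affine function plus a nonnegative combination of the terms $(w-r)^+$ for $0<r<m$. Each term is produced by a child that receives $w$, pays for its variable $b\ge0$, and has a leaf imposing $a-b\le r$. This settles $i=0$.

For $i\ge1$, put $c=m2^{i-1}$. For $0\le w\le2c$,
$$f(w)=4cw-2c^2+\min\{f(b):\ w-b\le c,\ \ w+b\ge c,\ \ 0\le b\le c\},$$
since the minimum is attained at $b=|w-c|$. Two leaves impose the first two inequalities, and the subtree for $i-1$ receives $b$.

*Step 2: a periodic objective.* Given a graph with $\nu$ vertices, let $q_1,\dots,q_\nu$ be the first $\nu$ primes. List the pair $(m,\sigma)=(q_i,-1)$ for each vertex $i$ and the pair $(q_iq_j,1)$ for each edge $ij$. Let $M$ be the number of pairs, and put
$$\Psi(z)=\sum_{(m,\sigma)}\sigma\,\mathbf 1[m\text{ divides }z].$$
If $S=\{i:q_i\text{ divides }z\}$, then $\Psi(z)$ is the number of edges inside $S$ minus $|S|$. Hence $-\min\Psi$ is the largest size of a stable set. Let $L=\lceil\log_2\prod_iq_i\rceil$. By periodicity, the minimum is attained in $[2^L,2^{L+1})$.

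*Step 3: cancellation.* A node with $a=z$ can pass on $2z$: a leaf imposes $a-b=0$, and another child receives $a+b$.

Start with $z_0=1$. For $j=1,\dots,L$, double $z_{j-1}$ twice to reach a node with $a=4z_{j-1}$, and call its second variable $z_j$. One child of this node receives $a-b$ and is the subtree for $M8^{L-j}f_{1,0}$. Another receives $b$ and continues the chain. At the end, pass $z_L$ to a subtree for each listed $f_{m,\sigma}$. All these subtrees use $i=L+1$.

Put $e_j=z_j-2z_{j-1}$, and add the linear costs $-4M8^{L-j}e_j$. Since
$$(4z_{j-1}-z_j)^2=2e_j^2+8z_{j-1}^2-z_j^2,$$
the total cost is
$$
\begin{aligned}
&\sum_{j=1}^L M8^{L-j}\big[2(4z_{j-1}-z_j)^2-4e_j\big]+2Mz_L^2+\Psi(z_L)\\
&\qquad=2M8^L+4M\sum_{j=1}^L8^{L-j}e_j(e_j-1)+\Psi(z_L).
\end{aligned}
$$
The last sum is nonnegative and vanishes when all $e_j\in\{0,1\}$. These choices respect the ranges of all subtrees and produce every $z_L\in[2^L,2^{L+1})$. The optimum is therefore $2M8^L+\min\Psi$. The construction has polynomial size, so it is a reduction from the maximum stable set problem. ∎

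### 3.3. Three State Variables

Consider a warehouse with stock $I^3$ that orders $y^3$ and ships $y^1,y^2$ to two retailers with stocks $I^1,I^2$. The constraints at node $k$ are

$$
\begin{aligned}
&I^i_k=I^i_{\alpha(k)}+y^i_k-\delta^i_k,\qquad i=1,2,\\
&I^3_k=I^3_{\alpha(k)}+y^3_k-y^1_k-y^2_k-\delta_k^3,\\
&l_k\le(I_k,y_k)\le u_k,\qquad I_k,y_k\text{ integral}.
\end{aligned}\tag{4}
$$

The demands $\delta_k$ are integral, the bounds are integral or infinite, and the initial stocks are given. Negative stocks are backlogs, and negative shipments are returns. Each scenario is a network flow problem, so (4) is scenario-wise TU with three state variables.

We show that (4) can evaluate logical formulas. Branching supplies conjunction, and an unrestricted shipment supplies an existential quantifier.

**Definition 3.** A *formula* is built by $\wedge$ and $\exists$, over integer variables, from the atoms
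$$l\le a\le u,\qquad a+b+c=0,\qquad R(a),\qquad R(a,b).$$
Here $l,u$ are integral or infinite, the variables in an atom are distinct, and $R$ is a relation symbol. A formula is *narrow* if each subformula has at most three free variables. A *system* defines each of finitely many symbols by a narrow formula in its arguments. Definitions may be recursive, and the symbols denote the largest solution.

**Lemma 4.** *Given a system with a unary symbol $S$, one can construct in polynomial time a Markov graph for (4) that is feasible from the initial stocks $(s,0,0)$ if and only if $S(s)$ holds. The graph is acyclic if the system is not recursive. It is a tree if the definition of $S$ contains no symbols.*

*Proof.* Set all demands to zero, and use the three *registers*
$$r_1=I^1,\qquad r_2=I^2,\qquad r_3=-(I^1+I^2+I^3).$$
Shipment $y^i$ changes $r_i$ and no other register. Unless stated otherwise, a vertex fixes all shipments at zero and leaves the stocks unbounded.

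Delete vacuous quantifiers. Create a vertex for each occurrence of a subformula and each assignment of its free variables to distinct registers.

- A conjunction has its two parts as successors.
- For $\exists c\,\psi$, assign $c$ to an unused register $r_i$, which exists by narrowness. The vertex leaves $y^i$ unrestricted and has $\psi$ as its successor.
- The atom $a+b+c=0$ is a leaf imposing $I^3=0$.
- A bound on $r_1$ or $r_2$ is a leaf imposing that bound. The bound $l\le r_3\le u$ is a leaf with $y^1,y^2$ unrestricted that imposes $I^1=I^2=0$ and $-u\le I^3\le-l$.
- An atom with a symbol has the definition of that symbol as its successor.

Add a root for the atom $S(r_1)$ and discard unreachable vertices.

The sets of register values that satisfy the subformulas form an invariant family, so they are contained in the sets $F_v$. Conversely, interpret each symbol $R$ as the set of all argument values that occur in some $F_v$ with $v$ an $R$-atom. By induction on subformulas, each point of $F_v$ satisfies the subformula of $v$ under this interpretation. In particular, every symbol implies its definition. The interpretation is therefore contained in the largest solution. ∎

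**Lemma 5.** *Fix an integral $2\times2$ matrix $A$. If $\psi(a,b)$ is narrow and $\gamma\in\mathbb Z^2$, then $\psi(A(a,b)+\gamma)$ is equivalent to a narrow formula with one copy of $\psi$ and a bounded number of further atoms. For $q\ge1$, the relation $b=qa$ has a narrow formula of length $O(1+\log q)$ without symbols.*

*Proof.* The relation $a+b=0$ is $\exists c\,(c=0\wedge a+b+c=0)$. Moreover,
$$
\begin{aligned}
\psi(a,-b)&\iff\exists c\,(b+c=0\wedge\psi(a,c)),\\
\psi(a,-a-b)&\iff\exists c\,(a+b+c=0\wedge\psi(a,c)).
\end{aligned}
$$
Together with exchanging the arguments, these substitutions generate all unimodular ones. Applied to a bound, they express $c=qb+t$ for fixed $q$ and any integer $t$. Hence
$$\psi(a,qb+t)\iff\exists c\,(c=qb+t\wedge\psi(a,c)).$$
The Smith normal form of $A$ now gives the first claim.

For the second, let $\mu_q(a,b)$ express $b=qa$. Start from $b=0$ and use
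$$\mu_{q+1}(a,b)\iff\mu_q(a,b-a),\qquad \mu_{2q}(a,b)\iff\exists c\,(\mu_q(a,c)\wedge b=2c).\qquad∎$$

We use such substitutions freely below.

**Theorem 6.** *Feasibility of (4) is NP-complete on explicit trees and PSPACE-hard on acyclic Markov graphs. Both statements hold with finite bounds and with nonnegative stocks, shipments and demands.*

*Proof.* On an explicit tree, (4) is an integer program of polynomial size, so feasibility is in NP. Given a subset sum instance with positive weights $w_1,\dots,w_m$ and target $t$, define $S_0(a)$ by $a=0$, and let
$$S_j(a)\iff\exists b\,\big[S_{j-1}(a-b)\wedge\exists c\,(0\le c\le1\wedge b=w_jc)\big].\tag{5}$$
Each $S_{j-1}$ occurs once, so $S_m$ expands to a narrow formula of polynomial length without symbols. The instance is solvable exactly when $S_m(t)$ holds. Lemma 4 gives NP-hardness.

In quantified subset sum, the binary variables $c_m,\dots,c_1$ in $\sum_jw_jc_j=t$ are quantified existentially or universally. This problem is PSPACE-complete [21]. Use (5) for an existential variable. For a universal one, use
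$$S_j(a)\iff S_{j-1}(a)\wedge S_{j-1}(a-w_j).$$
Keeping the $S_j$ as symbols gives a nonrecursive system of polynomial size.

In both reductions, a feasible instance has a solution with all values $O(t+\sum_jw_j)$ in absolute value. We may therefore replace the infinite bounds by finite ones. Shifting stocks and shipments by constants makes them nonnegative and changes only the initial stocks, bounds and demands. Shifting $(y^1,y^2,y^3)$ by $(U,U,3U)$, with $U$ large, makes every demand equal to $U$. ∎

Over an infinite horizon we need a zero test for unbounded integers. Ben-Amram et al. [1] obtain one from a linear constraint with an irrational coefficient. Here every coefficient is $0$ or $\pm1$, and an infinite side branch of the tree produces the irrational number.

**Theorem 7.** *There is one finite Markov graph for (4), with some infinite bounds, for which it is undecidable whether the program is feasible from given initial stocks $(s,0,0)$.*

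*Proof.* *Step 1: an irrational cone.* Let $\theta=(3-\sqrt5)/2$, so that $\theta+\theta^{-1}=3$. Define
$$C(a,b)\iff a\ge0\ \wedge\ C(b,3b-a).$$
In the largest solution, $C(a_0,a_1)$ says that the sequence $a_{i+2}=3a_{i+1}-a_i$ is nonnegative. This sequence satisfies
$$a_{i+2}-\theta a_{i+1}=\theta^{-1}(a_{i+1}-\theta a_i).$$
If $a_1\ge\theta a_0\ge0$, all terms are nonnegative. If $a_1<\theta a_0$, a nonnegative sequence would decrease strictly forever, which is impossible for integers. Thus
$$C(a,b)\iff a\ge0\text{ and }b\ge\theta a.$$
Since $(a-b)-\theta(2a-b)=(1-\theta)(\theta a-b)$, we also have
$$C(2a-b,\,a-b)\iff b\le2a\text{ and }b\le\theta a.$$

*Step 2: a conditional zero test.* Define
$$
K(y)\iff\exists z\,\Big[\exists u\,\big(6u\ge y-5\wedge C(6u,z)\big)\ \wedge\ \exists v\,\big(6v\le y+5\wedge C(12v-z,\,6v-z)\big)\Big].
$$
This formula is narrow. If $K(y)$ holds and $6$ divides $y$, then
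$$\theta y\le6\theta u\le z\le6\theta v\le\theta y.$$
As $\theta$ is irrational, $y=0$. Conversely, $K(0)$ holds with $u=v=z=0$. If $y>0$ is not divisible by $6$, then $K(y)$ holds with $u=\lfloor y/6\rfloor$, $v=u+1$ and $z=\lceil6\theta u\rceil$, because $6\theta>1$.

*Step 3: a counter machine.* Fix a two-counter machine for which halting from a given pair of counter values is undecidable [14]. As in [14], encode the counters $i,j$ by $s=2^i3^j$. An instruction multiplies $s$ by $2$ or $3$, or tests divisibility by one of them and divides if possible.

If the machine is in a nonhalting control state $q$ and $s=6t+r$ with $0\le r\le5$, its next configuration is $(q_r,f_{q,r}(t))$. Here $q_r$ depends only on $q$ and $r$. The affine function $f_{q,r}$ has integral coefficients and is a positive multiple of $6t+r$. These rules make sense for all integers $s$ and preserve their sign.

For a halting state $q$, define $X_q(s)$ by $s\le0$. For every other state, define
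$$X_q(s)\iff\bigwedge_{r=0}^5\exists t\,\big[K(s-6t-r)\wedge X_{q_r}(f_{q,r}(t))\big].\tag{6}$$
We claim that $X_q(s)$ holds if and only if $s\le0$ or the machine runs forever from $(q,s)$.

The relations just described imply their definitions. For the residue $r$ of $s$, take $t=(s-r)/6$. For each other residue, take $t$ so negative that $s-6t-r>0$ and $f_{q,r}(t)<0$. Hence these relations are contained in the largest solution.

Conversely, suppose that $X_q(s)$ holds with $s>0$. Then $q$ is not a halting state. For the residue $r$ of $s$, Step 2 forces $s=6t+r$ in (6). The next configuration is therefore positive and satisfies its own relation. By induction, the machine never halts.

Applying Lemma 4 to the relation of the initial control state proves the theorem. ∎

## 4. Applications to Stochastic Network Flows

### 4.1. Dynamic Lot-Sizing in Supply Networks

We consider the multi-location form of the lot-sizing problem without setup costs in [19, Section 4.1]. A *supply network* is a connected simple graph $G$ on $\{0,1,\dots,n\}$. Vertex $0$ is the outside market, and the other vertices are *locations* that can hold stock. Orient the links arbitrarily, and let $N$ be the incidence matrix without the row of vertex $0$. The constraints are

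$$I_k=I_{\alpha(k)}+Ny_k-\delta_k,\qquad l_k\le(I_k,y_k)\le u_k,\qquad I_k,y_k\text{ integral},\tag{7}$$

with data as in (4). The equivalent *cumulative form* replaces each balance equation by its sum along the path from the root, as Huang [8] does for one location.

Call $G$ *serial* if every location has at most two links. The locations then form disjoint lines, each joined to the market at one or both ends. The value of cumulative quantities in serial systems is classical [2, 9], and the use of a linear program to compute a fixed point of bounds follows [5]. The main content of the next theorem is that no other network is tractable.

**Theorem 8.** *Let $G$ be a supply network.*

*(i) If $G$ is serial, the cumulative form of (7) is TU on every finite tree, so linear costs can be optimized in polynomial time on explicit trees. Feasibility is decidable in polynomial time on every Markov graph, even when $G$ is part of the input.*

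*(ii) If $G$ is not serial, then for this fixed $G$ feasibility of (7) is NP-complete on explicit trees, PSPACE-hard on acyclic Markov graphs, and undecidable on general Markov graphs. Infinite bounds are used only for the last statement.*

*Proof.* (ii) Some location has three neighbors, at least two of which are locations. Use it as the warehouse, two neighboring locations as the retailers, and the third neighbor as the supplier. Fix all other shipments at zero and leave all other stocks unbounded. Over a finite horizon, sufficiently large finite bounds serve equally well. This gives (4), and Theorems 6 and 7 apply.

(i) Reversing a link only changes column signs, so orient each line consistently. Let $Y_k$ be the sum of the $y_j$ along the path to $k$. Every entry of $y_k=Y_k-Y_{\alpha(k)}$ and of $NY_k$ has at most one coefficient $+1$ and one coefficient $-1$ in the variables $Y$.

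Write $y=DY$ and $(NY_k)_k=EY$. The matrix obtained by stacking $D$ and $E$ is TU, and $D$ is triangular with unit diagonal. Pivoting shows that $ED^{-1}$ is TU. Apart from bounds, the cumulative form consists of $-ED^{-1}$ and an identity matrix. It is therefore TU, and its relaxation is integral [10].

For feasibility, treat each line separately. Number its locations $1,\dots,n$ and its links $0,\dots,n$, adding a link of capacity zero if an end link is missing. Write the incoming stocks as $I^i=\pi_{i-1}-\pi_i$, and put
$$\pi'_i=\pi_i+y^i+\delta^1+\dots+\delta^i.$$
The outgoing stocks are $\pi'_{i-1}-\pi'_i$. Thus every constraint at a vertex $v$ bounds a difference of two entries of $(\pi,\pi')$.

Given bounds $\beta=(\beta_{vij})$, let $\Sigma_v(\beta)$ consist of these constraints together with $\pi'_j-\pi'_i\le\beta_{wij}$ for all successors $w$ and all $i,j$. Define the monotone map
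$$\Gamma(\beta)_{vij}=\sup\{\pi_j-\pi_i:(\pi,\pi')\text{ satisfies }\Sigma_v(\beta)\}.$$
If $\Sigma_v(\beta)$ is feasible, these numbers are shortest path lengths in its constraint digraph, and they describe its projection onto $\pi$. If the finite entries of $\beta$ are integral, so are those of $\Gamma(\beta)$, and integral points of the projection extend to integral solutions.

Start from $\beta^0=+\infty$ and let $\beta^{t+1}=\Gamma(\beta^t)$. This sequence is nonincreasing. If it is bounded below, integrality makes it eventually constant, and its limit describes an invariant family.

Convergence may take exponentially many steps, so we replace the iteration by one linear program. Let $Z$ be the smallest set of triples with the following property: $(v,i,j)\in Z$ whenever the digraph of $\Sigma_v$, using only those bounds $\beta$ indexed by $Z$, has a path from $\pi_i$ to $\pi_j$. Repeated reachability computations find $Z$ in polynomial time. It contains every triple $(v,i,i)$.

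The linear program has a real variable $\beta_{vij}$ for each triple in $Z$, and the other bounds are $+\infty$. For each such triple, it requires a separate copy of $(\pi,\pi')$ to satisfy $\Sigma_v(\beta)$ and $\pi_j-\pi_i\ge\beta_{vij}$. It also requires the initial stocks to satisfy the bounds $\beta$ at the root.

If this program is feasible, its solution satisfies $\Gamma(\beta)\ge\beta$. Then $\beta^t\ge\beta$ for all $t$, and the limit gives an invariant family containing the initial stocks. So (7) is feasible.

Conversely, if (7) is feasible, every $F_v$ is nonempty. By induction, its points satisfy all the bounds $\beta^t$. The sequence is therefore bounded below and reaches a fixed point. The finite entries of this fixed point are exactly those in $Z$, and the corresponding suprema are attained. This gives a solution of the linear program. ∎

**Remark 1.** The boundary for exactness of the linear relaxation does not depend on any complexity assumption. On a nonserial network, the formula $\exists b\,(a=2b)$ with $a=1$ gives a tree on which (7) is infeasible and its relaxation is feasible. Hence the relaxation is integral for all trees and data if and only if $G$ is serial.

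### 4.2. Networks with Two Storage Nodes

Suppose that each node of the tree has its own flow network, of any size, but that only two arcs carry flow to the next period. An example is a water system with two reservoirs. Apart from bounds, $[T^k\ W^k]$ is then a node-arc incidence matrix with some rows deleted. The incoming state columns have no entry $-1$, and the outgoing state columns have no entry $+1$.

The following 3-sum argument shows that the hardness of Theorem 5 cannot occur in such models. The three stocks in (4) are therefore the fewest possible.

**Proposition 2.** *The extensive form of a stochastic network flow problem with two storage arcs per period is TU.*

*Proof.* At each node, append a row with entries $-1$ in the two incoming state columns, and a row with entries $+1$ in the two outgoing state columns. The result is still part of an incidence matrix, so it is TU.

Fix a column subset and sign it node by node using Theorem 1. Whenever both columns of a state are chosen, the appended rows force them to have opposite signs, at the parent and at each child. Reversing all signs at a child if necessary therefore makes it agree with its parent. The signs combine to a valid signing of the extensive form. ∎
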